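# Switching Exploration Off: Sharp Exceptional Sets for Affine Gaussian Policies in Noisy MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods learn with Gaussian noise, which is switched off at deployment. The guarantees of safe policy gradient degenerate in this limit, unless the environment is assumed to be regular in the action. We determine how large the set of controllers at which the limit really misbehaves can be. We consider discounted MDPs with bounded rewards and bounded initial and transition densities, with no continuity assumption. Policies are affine in $n$ bounded features that have a bounded joint density.

For scalar actions, as the standard deviation $\sigma$ vanishes, performance converges to that of the deterministic controller outside a set of weights of Hausdorff dimension at most **one**. The policy gradient converges outside dimension **three**, and the Hessian outside dimension **five**. For $0<\alpha\le2$, the noise changes performance by $O(\sigma^\alpha)$ outside dimension $1+2\alpha$. These numbers depend neither on $n$ nor on the horizon, which may be infinite. Each is attained whenever it does not exceed the number of weights. We also give the sharp values for vector actions. Finally, suppose a scalar-action controller with random initial weights is fine-tuned in a bounded box, leaving six weights unchanged. Then, with high probability, one improvement bound holds for all $\sigma\in[0,1]$.

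**Keywords:** Reinforcement Learning, Policy Gradient, Safe Learning, Deterministic Policies

## 1. Introduction

Reinforcement learning (RL) for continuous control usually optimizes one policy and deploys another. Policy gradient (PG) methods (Sutton et al., 2000) add Gaussian noise of standard deviation $\sigma$ to a parametric controller, and the noise is removed when learning ends. Besides providing exploration, the noise makes performance a smooth function of the weights, even when rewards and dynamics are discontinuous.

Safe PG algorithms rest on this smoothness (Pirotta et al., 2013; Papini et al., 2022). The known curvature bounds grow at least like $\sigma^{-2}$ (Yuan et al., 2022), so the safe step size vanishes with the noise. Papini, Battistello and Restelli (2018) met this obstacle when they made the variance adaptive. They wanted to run the deterministic *test policy* during learning, but their bounds say nothing at zero variance. They therefore called the resulting algorithm only semi-safe.

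Existing results on this limit assume regularity in the action. Silver et al. (2014) show that stochastic policy gradients converge to the deterministic one when rewards and transition densities are differentiable. Pirotta et al. (2015) obtain safe updates in Lipschitz MDPs. Montenegro et al. (2024) bound the effect of removing the noise by $O(\sigma)$, again under Lipschitz conditions. Contacts, switches and success indicators violate such conditions. Moreover, the deterministic objective can be fractal in noiseless systems (Wang et al., 2023).

In this paper, we assume only that the state is noisy. This cannot make every controller well behaved, since a reward can single out the actions of any given one. We show that one environment can do so for very few controllers, and we determine exactly how few.

For a single decision, the performance of an affine controller is a Radon transform of the reward. Our upper bounds are then essentially classical facts on projections and plane integrals (Marstrand, 1954; Falconer, 1980; Oberlin, 2006). The Fourier argument we use for that step comes from velocity averaging (Golse et al., 1988). Our contribution concerns the closed loop, where the state distribution depends on the same weights as the action. We prove that feedback does not increase any of the dimensions, even over an infinite horizon.

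Section 2 describes the setting. Section 3 states the main results, and Section 4 applies them to safe fine-tuning. Section 5 shows that the dimensions are sharp. All proofs are in the appendices.

## 2. Preliminaries

In this section, we fix the notation and state our assumption. A Markov Decision Process (MDP) has a measurable state space $\mathcal S$, action space $\mathbb R^l$, a transition kernel, an initial distribution, a measurable reward $\mathcal R(s,a)\in[-R,R]$, a discount factor $\gamma\in[0,1)$ and a horizon $H\in\{1,2,\dots,\infty\}$. Actuator limits can be included in the kernel and the reward.

The features are $\boldsymbol\phi(s)=(1,\boldsymbol y(s))$, where $\boldsymbol y(s)\in[0,1]^n$ is measurable and $n\ge1$. The policy plays

$$a=\boldsymbol v\boldsymbol\phi(s)+\sigma z,\qquad z\sim\mathcal N(0,I_l),$$

with fresh noise at each step. The matrix $\boldsymbol v$ contains $m=l(n+1)$ weights. Performance is

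$$J(\boldsymbol v,\sigma)=\mathbb E\sum_{0\le t<H}\gamma^t\mathcal R(s_t,a_t).$$

It is smooth for $\sigma>0$. The case $\sigma=0$ is the test policy.

**Assumption 1** *There are a probability measure $\nu$ on $\mathcal S$ and a constant $\kappa\ge1$ with two properties. The initial distribution and the transitions have jointly measurable densities $\rho(s)\le\kappa$ and $p(s'|s,a)\le\kappa$ with respect to $\nu$. Under $\nu$, the vector $\boldsymbol y(s)$ has a Lebesgue density bounded by $\kappa$.*

For example, let $\boldsymbol y(s)=s\in[0,1]^n$, with a uniform initial state. The next state may be any measurable function of $(s,a)$, plus independent noise of bounded density, as long as it stays in the cube. The state may also have components that the features ignore. The assumption excludes noiseless systems, and features that are functions of one another.

We write $\dim$ for Hausdorff dimension and $\|\cdot\|$ for the Euclidean norm of an array.

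## 3. Vanishing Variance

In this section, we bound the sets of weights at which the limit $\sigma\downarrow0$ fails. These are

$$
\begin{aligned}
E_0&=\{\boldsymbol v: J(\boldsymbol v,\sigma)\text{ does not tend to }J(\boldsymbol v,0)\},\\
E_\alpha&=\{\boldsymbol v: J(\boldsymbol v,\sigma)-J(\boldsymbol v,0)\text{ is not }O(\sigma^\alpha)\},&&0<\alpha\le2,\\
F_k&=\{\boldsymbol v:\nabla_{\boldsymbol v}^kJ(\boldsymbol v,\sigma)\text{ has no finite limit}\},&&k=1,2,\dots
\end{aligned}
$$

**Theorem 2** *Under Assumption 1, for every horizon, every $\alpha\in[0,2]$ and every integer $k\ge1$,*

$$\dim E_\alpha\le m-n+2\alpha,\qquad \dim F_k\le m-n+2k.$$

For scalar actions, $m-n=1$. Take a controller with a hundred weights. Outside a set of dimension at most five, its curvature stays bounded as the noise vanishes, and removing the noise changes performance by $O(\sigma^2)$. This is the rate of a linear-quadratic problem, although the reward need not be continuous anywhere.

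Theorem 2 also gives statements for Lebesgue-almost every $\boldsymbol v$. The gap is $O(\sigma^\alpha)$ whenever $\alpha<n/2$ and $\alpha\le2$. The gradient converges if $n\ge3$, and the Hessian converges if $n\ge5$.

A safe algorithm needs constants that do not depend on the unknown MDP. These exist whenever the weights retain enough randomness.

**Definition 3** *A random weight matrix is $(D,M)$-diffuse if, for all $r>0$, it falls in any given ball of radius $r$ with probability at most $Mr^D$.*

**Theorem 4** *Let Assumption 1 hold. Let $\boldsymbol v$ be $(D,M)$-diffuse and supported in a cube $W$ of side $A$. Suppose that*

$$0<\alpha<\alpha_*:=\frac{D-m+n}{2},$$

*and let $\delta\in(0,1)$. There is a constant $c$, depending only on $l,n,\gamma,\kappa,R,A,D,M,\alpha,\delta$, such that with probability at least $1-\delta$:*

1. *For all $\sigma,\sigma'\in[0,1]$,*
$$|J(\boldsymbol v,\sigma)-J(\boldsymbol v,\sigma')|\le c\,|\sigma^2-\sigma'^2|^{\min\{\alpha,2\}/2}.$$
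2. *For each integer $1\le k\le\alpha$, the derivative $\nabla^k_{\boldsymbol v}J(\boldsymbol v,\sigma)$ has norm at most $c$ for all $\sigma\in(0,1]$, and converges as $\sigma\downarrow0$.*

The law of $\boldsymbol v$ may depend on the MDP. In particular, $\boldsymbol v$ may be the output of a learning algorithm.

To prove Theorem 4, we split the transition density by its frequency in the action. Averaging over states suppresses high frequencies at the optimal rate, provided the preceding transitions start from a low frequency. The constants in this estimate grow with the number of transitions, so it cannot handle an infinite horizon alone.

A second estimate gives a small gain for any two consecutive high-frequency transitions. A long enough stretch of transitions either contains a low frequency or accumulates many small gains. Both cases give the optimal exponent, up to an arbitrarily small loss. The required length does not depend on the horizon.

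## 4. Fine Tuning

In this section, we return to the scenario of Papini et al. (2018), where an existing controller must be improved without ever falling below its initial performance. A learner is not guaranteed to avoid the sets of Theorem 2, and the optimum may lie in one of them. It does avoid them if some weights keep their initial random values.

For a set $I$ of weight indices, let $W_I$ be the set of points of $W$ that agree with the initial weights $\boldsymbol v^0$ outside $I$.

**Theorem 5** *Let Assumption 1 hold with $n\ge6$. Let $W$ be an axis-parallel cube of side $A$, and let $\boldsymbol v^0$ be uniform on an axis-parallel cube of side $\tau$ inside it. There is a constant $c$, depending only on $l,n,\gamma,\kappa,R,A,\tau,\delta$, such that the following holds with probability at least $1-\delta$. For every $I$ with $|I|\le n-5$, all $\boldsymbol v,\boldsymbol v'\in W_I$ and all $\sigma,\sigma'\in[0,1]$,*

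$$\big|J(\boldsymbol v',\sigma')-J(\boldsymbol v,\sigma)-\langle\nabla_{\boldsymbol v}J(\boldsymbol v,\sigma),\boldsymbol v'-\boldsymbol v\rangle\big|\le c\|\boldsymbol v'-\boldsymbol v\|^2+c|\sigma'^2-\sigma^2|.\tag{1}$$

*At $\sigma=0$, the gradient denotes the limit of the Gaussian policy gradients, which exists.*

For scalar actions, all but six weights may be tuned. The six need not be chosen in advance, so coordinate ascent within $W$ is covered for as long as it leaves six untouched. Some restriction is necessary: with reward $\mathbf 1\{a=0\}$ and uniform features, performance is discontinuous at $\boldsymbol v=0$.

Setting $\sigma=\sigma'=0$ in (1) shows that deterministic performance is differentiable along $W_I$, and that its gradient there is the limit of the Gaussian ones. This is the conclusion of the limit theorem of Silver et al. (2014), with no regularity in the action. Inequality (1) also makes the test policy safe. As in Papini et al. (2018), we assume exact gradients and call the improvement accumulated so far the *budget*.

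**Corollary 6** *On the event of Theorem 5, fix such a set $I$ and any $\sigma\in[0,1]$. Let $\boldsymbol v^{t+1}$ be the projection onto $W_I$ of $\boldsymbol v^t+\frac1{2c}\nabla_{\boldsymbol v}J(\boldsymbol v^t,\sigma)$. Then:*

1. *Performance $J(\boldsymbol v^t,\sigma)$ never decreases.*
2. *At most $8cR/((1-\gamma)\epsilon^2)$ updates have projected gradient norm $2c\|\boldsymbol v^{t+1}-\boldsymbol v^t\|>\epsilon$.*
3. *Once the budget $J(\boldsymbol v^t,\sigma)-J(\boldsymbol v^0,\sigma)$ reaches $c\sigma^2$, the test policy satisfies $J(\boldsymbol v^t,0)\ge J(\boldsymbol v^0,\sigma)$.*

Neither the step size nor the number of updates depends on $\sigma$. The constant $c$ produced by our proof is large, so the gain over earlier bounds concerns small variances.

## 5. Lower Bounds

In this section, we show that every dimension in Theorem 2 is attained whenever it is at most $m$.

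**Theorem 7** *Fix any $l,n,H,\gamma$. Each of the following holds for some MDP that satisfies Assumption 1 with $\kappa=1$.*

1. *$\dim E_0=m-n$.*
2. *For a given $0<\alpha\le\min\{2,n/2\}$, $\dim E_\alpha=m-n+2\alpha$.*
3. *For a given integer $1\le k\le n/2$, the derivative $\nabla_{\boldsymbol v}^kJ(\boldsymbol v,\sigma)$ is unbounded as $\sigma\downarrow0$ on a set of dimension $m-n+2k$.*

*In the last two cases, the reward is continuous.*

Finally, noise in the features alone would not be enough.

**Proposition 8** *Let $\gamma>0$ and $H\ge n+2$. There is an MDP with independent uniform features at every step, but without bounded transition densities, in which $E_0=\mathbb R^m$.*

## 6. Conclusions

We found the largest possible dimension of the set of affine controllers at which Gaussian exploration fails to have a regular zero-noise limit, in MDPs with bounded densities. Feedback and long horizons do not increase it. For fine-tuning that leaves enough random weights unchanged, this gives safe updates that remain valid at zero variance.

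Two questions remain open. One is to obtain constants small enough for practical use. The other is to tune all the weights safely by detecting, from data, the approach of an exceptional controller.

## Appendix A. Proofs of the Upper Bounds

In this section, we prove the results of Sections 3 and 4. Until the end of the proof of Theorem 4, $\boldsymbol v$ is diffuse with $\alpha_*>0$, and $\mathbb E$ averages over $\boldsymbol v$. The letter $C$ denotes constants that depend only on the parameters listed in that theorem.

We write $|\cdot|$ for the largest absolute entry and $e(x)=\exp(2\pi ix)$. The *spectrum* of a function is the support of its Fourier transform. Convolutions of kernels are taken in the action.

### A.1 Operators and frequency levels

We first absorb the reward into the state. At each transition, draw an extra bit $\beta\in\{-1,1\}$ with mean $\mathcal R(s,a)/R$, independently of the next state. Give the bit the uniform distribution under $\nu$ and under $\rho$. This at most doubles $\kappa$.

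A *kernel* is a bounded, jointly measurable real function $q(s'|s,a)$. It defines an operator, denoted by the matching capital letter:

$$(fQ(\boldsymbol v))(s')=\int f(s)\,q(s'|s,\boldsymbol v\boldsymbol\phi(s))\,\nu(ds).$$

For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm on $L^2(\nu)$. It is submultiplicative, dominates the operator norm, and is at most $\sup|q|$.

Let $G_\sigma$ be the Gaussian density, with $G_0$ the point mass at zero. Let $P(\boldsymbol v,\sigma)$ have kernel $p*G_\sigma$. Then

$$J(\boldsymbol v,\sigma)=R\sum_{t=1}^H\gamma^{t-1}\int\big(\rho P(\boldsymbol v,\sigma)^t\big)\,\beta\,d\nu.\tag{2}$$

Fix an integer $N\ge2$ so large that $\Theta:=\big(\frac{N+1}{N-1}\big)^l$ satisfies $\gamma\Theta<1$. For $j\ge0$, define the de la Vallée Poussin filter $K_j$ on $\mathbb R^l$ by

$$\widehat K_j(\omega)=\prod_{r=1}^l\frac{N(1-|\omega_r|/N^j)_+-(1-|\omega_r|/N^{j-1})_+}{N-1},$$

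and put $K_{-1}=0$. The function $\widehat K_j$ equals one for $|\omega|\le N^{j-1}$ and vanishes for $|\omega|\ge N^j$. Each factor comes from a combination of two Fejér kernels. Hence $K_j$ is even and

$$\|K_j\|_1\le\Theta,\qquad |K_j(a)|\le CN^{jl}\prod_r(1+a_r^2)^{-1}.\tag{3}$$

A kernel has *level $j$* if it is bounded by one, is continuous in $a$, and has spectrum in $a$ contained in

$$\{|\omega|\le1\}\ \text{ if }j=0,\qquad\{N^{j-2}\le|\omega|\le N^j\}\ \text{ if }j\ge1.$$

If $|u|\le1$, then $u*(K_j-K_{j-1})$ is $2\Theta$ times a kernel of level $j$.

### A.2 Averaging over states

The first lemma iterates the argument of Golse et al. (1988), separating low and high frequencies as in a paraproduct (Bony, 1981).

**Lemma 9** *Let $q_0,\dots,q_h$ have levels $i_0,\dots,i_h$, and let $j$ be the largest level. Then, with a constant that also depends on $h$,*

$$\mathbb E\|Q_0(\boldsymbol v)\cdots Q_h(\boldsymbol v)\|^2\le C_hN^{ni_0-2\alpha_*j}.$$

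**Proof** *Step 1: one transition.* Let $f(\boldsymbol u,s)$ belong to $L^2(d\boldsymbol u\otimes\nu)$, where $\boldsymbol u$ ranges over all weight matrices. Suppose its spectrum in $\boldsymbol u$ lies in $\{|\xi|\le\lambda\}$, with $\lambda\ge1$. For $q$ of level $i$, put $f^+(\boldsymbol u,\cdot)=f(\boldsymbol u,\cdot)Q(\boldsymbol u)$. We claim that

$$\|f^+\|_2^2\le C\min\{1,(\lambda/N^i)^n\}\,\|f\|_2^2.\tag{4}$$

Since $|q|\le1$, we only need to treat the case $N^{i-2}\ge2\lambda$. Fix $s'$ and let

$$f_s(\boldsymbol u)=f(\boldsymbol u,s)\,q(s'|s,\boldsymbol u\boldsymbol\phi(s)).$$

Every frequency of $f_s$ has the form $\xi=\omega\boldsymbol\phi(s)^T+\zeta$, with $N^{i-2}\le|\omega|\le N^i$ and $|\zeta|\le\lambda$. Write $\xi=(\xi_0\,|\,\Xi)$, separating the first column. Then

$$|\xi_0|\ge N^{i-2}/2,\qquad|\Xi-\xi_0\boldsymbol y(s)^T|\le2\lambda.$$

Consider a row in which $\xi_0$ is largest in absolute value. It confines $\boldsymbol y(s)$ to a cube of side $8\lambda/N^{i-2}$ that depends only on $\xi$. By Assumption 1 and Cauchy–Schwarz,

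$$\Big|\int\widehat f_s(\xi)\,\nu(ds)\Big|^2\le\kappa\,(8\lambda/N^{i-2})^n\int|\widehat f_s(\xi)|^2\,\nu(ds).$$

Integrating over $\xi$ and $s'$ proves (4), by Plancherel's theorem. In all cases, $f^+$ has spectrum in $\{|\xi|\le\lambda+N^i\}$.

*Step 2: iteration.* Choose a Schwartz function $\chi$ with spectrum in $\{|\xi|\le1\}$, with $|\chi|\ge1$ on $W$, and with $\|\chi\|_2\le C$. Fix a starting state $s_0$. Let $f_r(\boldsymbol u,s)$ be $\chi(\boldsymbol u)$ times the $(s_0,s)$ entry of $Q_0(\boldsymbol u)\cdots Q_r(\boldsymbol u)$, and let $j_r=\max\{i_0,\dots,i_r\}$.

The spectrum of $f_r$ lies in $\{|\xi|\le(h+2)N^{j_r}\}$. By (4),

$$\|f_{r+1}\|_2^2\le C_hN^{n(j_r-j_{r+1})}\|f_r\|_2^2.$$

Since $\|f_0\|_2\le C$, the product telescopes to $\|f_h\|_2^2\le C_hN^{n(i_0-j)}$.

*Step 3: diffuse weights.* Let $g\in L^2(\mathbb R^m)$ be continuous, with spectrum in $\{|\xi|\le\lambda\}$. Take a Schwartz function $\psi$ with $\widehat\psi=1$ on $\{|\xi|\le2\}$, and put $\psi_\lambda=\lambda^m\psi(\lambda\,\cdot)$. Then $g=g*\psi_\lambda$, so $|g|^2\le\|\psi\|_1\,|g|^2*|\psi_\lambda|$. Summing Definition 3 over dyadic shells gives $\sup_{\boldsymbol u}\mathbb E|\psi_\lambda(\boldsymbol v-\boldsymbol u)|\le C\lambda^{m-D}$. Therefore

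$$\mathbb E|g(\boldsymbol v)|^2\le C\lambda^{m-D}\|g\|_2^2.$$

Apply this to $f_h(\cdot,s)$, integrate over $s$ and $s_0$, and use $m-D-n=-2\alpha_*$. ■

A function $w(s')$ bounded by one is a kernel of level zero. So, for every $q$ of level $j$, Lemma 9 gives

$$\mathbb E\|wQ(\boldsymbol v)\|_{L^2(\nu)}^2\le CN^{-2\alpha_*j}.\tag{5}$$

Lemma 9 is weak when the first level is high. The next lemma has no such restriction.

**Lemma 10** *Let $\varepsilon=\frac12\min\{\alpha_*,\alpha_*^2/l\}$. If $q$ has any level and $q'$ has level $j$, then*

$$\mathbb E\|Q(\boldsymbol v)Q'(\boldsymbol v)\|\le CN^{-\varepsilon j}.$$

**Proof** Define $\Psi(s_0,a;\boldsymbol v)=\|q(\cdot|s_0,a)Q'(\boldsymbol v)\|^2_{L^2(\nu)}$, so that

$$\|Q(\boldsymbol v)Q'(\boldsymbol v)\|^2=\int\Psi(s_0,\boldsymbol v\boldsymbol\phi(s_0);\boldsymbol v)\,\nu(ds_0).$$

For fixed $(s_0,a)$, inequality (5) gives $\mathbb E\Psi\le CN^{-2\alpha_*j}$. Expanding the square gives

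$$\Psi(s_0,a;\boldsymbol v)=\iint u_{s,s'}(s_0,a)\,\Gamma_{\boldsymbol v}(s,s')\,\nu(ds)\nu(ds'),$$

where $u_{s,s'}(s_0,a)=q(s|s_0,a)\,q(s'|s_0,a)$. The factor $\Gamma_{\boldsymbol v}$ is bounded by one and does not depend on $(s_0,a)$. For an integer $i\ge0$, decompose each $u=u_{s,s'}$ as

$$u=u*K_i+\sum_{r>i}u*(K_r-K_{r-1}).$$

The sum is finite because $u$ has compact spectrum.

The contribution of $u*K_i$ to $\|QQ'\|^2$ is

$$\iint K_i(\boldsymbol v\boldsymbol\phi(s_0)-a)\,\Psi(s_0,a;\boldsymbol v)\,da\,\nu(ds_0).$$

By (3), $\int\sup_{\boldsymbol u\in W}|K_i(\boldsymbol u\boldsymbol\phi(s_0)-a)|\,da\le CN^{il}$. This contribution thus has expected absolute value at most $CN^{il-2\alpha_*j}$.

For the term of index $r>i$, integrate over $s_0$ first and then use $|\Gamma_{\boldsymbol v}|\le1$. By (5) with $w=1$, its expected absolute value is at most $CN^{-\alpha_*r}$. Altogether,

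$$\mathbb E\|QQ'\|^2\le CN^{il-2\alpha_*j}+CN^{-\alpha_*i}.$$

Take $i=\lfloor\alpha_*j/l\rfloor$. ■

We can already identify the zero-noise limit.

**Lemma 11** *Almost surely, $J(\boldsymbol v,\sigma)\to J(\boldsymbol v,0)$ as $\sigma\downarrow0$.*

**Proof** Let $\Lambda$ be the law of $(s,\boldsymbol v\boldsymbol\phi(s))$, where $s\sim\nu$ is independent of $\boldsymbol v$. The signed measures $\Lambda_j=\Lambda*K_j$ are absolutely continuous with respect to $\nu\otimes da$. For measurable $|u|\le1$, inequality (5) gives

$$\Big|\int u\,d(\Lambda_j-\Lambda_{j-1})\Big|=\Big|\mathbb E\int\big(u*(K_j-K_{j-1})\big)(s,\boldsymbol v\boldsymbol\phi(s))\,\nu(ds)\Big|\le CN^{-\alpha_*j}.$$

So $\Lambda_j$ converges in total variation. Testing against the functions $\mathbf 1_S(s)e(\omega\cdot a)$ shows that the limit is $\Lambda$. Hence $\Lambda$ is absolutely continuous too.

For all $s,s'$, Lebesgue's differentiation theorem gives $(p*G_\sigma)(s'|s,a)\to p(s'|s,a)$ for almost every $a$. By absolute continuity and Fubini, almost surely this convergence holds at $a=\boldsymbol v\boldsymbol\phi(s)$ for almost all $(s,s')$. Bounded convergence gives $\|P(\boldsymbol v,\sigma)-P(\boldsymbol v,0)\|\to0$. Every term of (2) therefore converges, and the $t$-th term is bounded by $R\gamma^{t-1}$. ■

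### A.3 Uniformity in the variance and in the horizon

Put $\theta=\sigma^2\in[0,1]$. Let $P_j$ have kernel $p*K_j*G_\sigma$, and let $\Delta_j=P_j-P_{j-1}$. Let $\Pi$ be the operator with kernel $\rho(s')$, so that $\rho\Pi=\rho$.

For a partial derivative $\partial$ in $(\boldsymbol v,\theta)$, define its order $|\partial|$ by counting each weight derivative once and each $\theta$-derivative twice. We consider the orders $0\le|\partial|\le k_0:=\max\{2,\lfloor\alpha\rfloor\}$.

**Lemma 12** *For each $j$, there is a probability measure $\pi_j$ on kernels of level $j$ with the following property. For every $\theta\in[0,1]$ and $|\partial|\le k_0$,*

$$\partial\Delta_j=\int b(q)\,Q(\boldsymbol v)\,\pi_j(dq)$$

*for some function $b$ with $|b|\le CN^{j|\partial|}$. The operator $\Pi$ has such a representation with $j=0$ and $|b|\le C$.*

**Proof** By the chain rule and the heat equation, the kernel of $\partial\Delta_j$ is a monomial in $\boldsymbol\phi(s)$ times a fixed combination of action derivatives of order $|\partial|$ of $p*(K_j-K_{j-1})*G_\sigma$. We claim that, for $|\partial|\le k_0+2$, it is bounded by

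$$CN^{j|\partial|}(1+N^{2j}\theta)^{-2}.\tag{6}$$

For $j\ge1$, take a smooth compactly supported $\psi$ that vanishes near zero and equals one near $\{N^{-2}\le|\omega|\le1\}$. Rescale frequencies by $N^j$. Differentiation and Gaussian smoothing then act through $N^{j|\partial|}$ times a multiplier of the form

$$(\text{fixed polynomial in }\omega)\cdot\exp(-2\pi^2N^{2j}\theta\|\omega\|^2)\,\psi(\omega).$$

Its derivatives up to order $l+1$ are $O((1+N^{2j}\theta)^{-2})$. So is the $L^1$ norm of its inverse Fourier transform, which proves (6). For $j=0$, use a cutoff equal to one near $\{|\omega|\le1\}$ and recall that $\theta\le1$.

Now write

$$\partial\Delta_j(\theta)=\partial\Delta_j(0)+\int_0^\theta\partial_\theta\partial\Delta_j(\theta')\,d\theta'.$$

By (6), this is $CN^{j|\partial|}$ times an integral of level-$j$ operators. The integrating measure consists of one unit atom and of $N^{2j}(1+N^{2j}\theta')^{-2}d\theta'$, which has mass at most one. Only the indicator of $\theta'\le\theta$ depends on $\theta$, and we put it into $b$.

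Add these measures over the finitely many $\partial$. For $j=0$, also add a unit atom at the kernel $\rho/\kappa$. Normalizing gives $\pi_j$. ■

For a sequence of levels, define the random variable

$$T(i_0,\dots,i_h)=\int\|Q_0(\boldsymbol v)\cdots Q_h(\boldsymbol v)\|\;\pi_{i_0}(dq_0)\cdots\pi_{i_h}(dq_h).$$

It does not involve $\sigma$. It is at most one, and it is submultiplicative under concatenation of sequences.

**Lemma 13** *Let $\alpha'=(\alpha+\alpha_*)/2$. There is an integer $L$, depending only on $l,n,\alpha,\alpha_*$, such that with probability at least $1-\delta$,*

$$T(i_1,\dots,i_L,j)\le CN^{-\alpha'j}\qquad\text{for all }j\ge0\text{ and all }i_1,\dots,i_L\le j.$$

**Proof** Put $\eta=(\alpha_*-\alpha')/n$ and $L=2\lceil\alpha_*/(\varepsilon\eta)\rceil$. At most $(L+1)(j+1)^{L+1}$ sequences of length at most $L+1$ have largest entry $j$. Apply Lemmas 9 and 10, Markov's inequality and a union bound. With probability at least $1-\delta$, all such sequences satisfy

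$$T(i_0,\dots,i_h)\le C(j+1)^{L+3}N^{ni_0/2-\alpha_*j},\qquad T(i,i')\le C(j+1)^{L+3}N^{-\varepsilon i'},\tag{7}$$

where $j$ is the largest entry of the sequence concerned. Now consider $(i_1,\dots,i_L,j)$.

If some $i_r\le\eta j$, discard the entries before $i_r$ and use the first bound in (7). The power of $N$ is at most $(n\eta/2-\alpha_*)j=-(\alpha_*+\alpha')j/2$.

Otherwise, split $i_1,\dots,i_L$ into $L/2$ consecutive pairs and use the second bound on each. The total power of $N$ is at most $-\varepsilon\eta jL/2\le-\alpha_*j$.

Since $\alpha'<\alpha_*$, the polynomial factors in $j$ are absorbed in both cases. ■

### A.4 Proofs of the main statements

**Proof of Theorem 4** Define $J_j$ by replacing $P$ with $P_j$ in (2). By (3), $P_j$ has norm at most $\Theta$ on $L^1(\nu)$. By (3) and (6), the kernel of $\partial P_j$ is bounded by $CN^{j|\partial|}$, which also bounds its norm from $L^1$ to $L^\infty$. Since $\gamma\Theta<1$, the series for $J_j$ can be differentiated term by term. Its derivatives are continuous on $\theta\in[0,1]$, and $|\partial J_0|\le C$.

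Work on the event of Lemma 13. For $j\ge1$,

$$\rho P_j^t-\rho P_{j-1}^t=\sum_{h=0}^{t-1}\rho\,\Pi^LP_j^h\,\Delta_j\,P_{j-1}^{t-1-h}.$$

Applying $\partial$ gives at most $t^{k_0+1}$ products, each with at most $k_0$ differentiated factors. In each product, isolate the block formed by the factor $\Delta_j$ and the $L$ factors before it. Let $o_1,o_2,o_3$ be the total orders of differentiation before, inside and after the block.

- The function entering the block has $L^\infty$ norm, hence $L^2$ norm, at most $C\Theta^hN^{jo_1}$.
- Inside the block, expand each $P_j$ as $\sum_{i\le j}\Delta_i$. Lemmas 12 and 13 bound the norm of the block by $C(j+1)^LN^{j(o_2-\alpha')}$.
- The remaining factors have norm at most $C\Theta^{t-1-h}N^{jo_3}$ on $L^1$.

Multiply these bounds and sum over $t$, using $\gamma\Theta<1$. For all $\theta\in[0,1]$ and $|\partial|\le k_0$, we obtain

$$|\partial(J_j-J_{j-1})|\le C(j+1)^LN^{j(|\partial|-\alpha')}.\tag{8}$$

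For fixed $\sigma>0$, the kernels $p*K_j*G_\sigma$ converge uniformly to $p*G_\sigma$, and so do their action derivatives. Dominated convergence in $t$ gives $\partial J_j\to\partial J$ at every $\sigma>0$.

If $k\le\alpha$, the bound (8) is summable in $j$ for derivatives of order $k$. Hence $\nabla^k_{\boldsymbol v}J_j(\boldsymbol v,\cdot)$ converges uniformly on $[0,1]$ to a continuous function bounded by $C$. This proves the second claim.

For the first claim, let $\bar\alpha=\min\{\alpha,2\}$. Use (8) with no derivative and with $\partial_\theta$. Between $\theta$ and $\theta'$, the function $J_j-J_{j-1}$ changes by at most

$$C(j+1)^LN^{-j\alpha'}\min\{1,N^{2j}|\theta-\theta'|\}\le C(j+1)^LN^{j(\bar\alpha-\alpha')}|\theta-\theta'|^{\bar\alpha/2}.$$

Sum over $j$ and add the change in $J_0$. This proves the claim for $\sigma,\sigma'>0$, and Lemma 11 extends it to zero. ■

**Proof of Theorem 2** The sets $E_\alpha$ and $F_k$ are Borel, because $J$ is smooth for $\sigma>0$ and $J(\cdot,0)$ is Borel. Frostman's lemma (Mattila, 1995, Theorem 8.8) implies that a Borel set of dimension greater than $D$ carries a compactly supported $(D,M)$-diffuse probability measure, for some $M$.

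Suppose that $\dim E_\alpha>m-n+2\alpha$. Choose $D$ strictly between these numbers, and draw $\boldsymbol v$ from such a measure on $E_\alpha$. Then $\alpha_*>\alpha$. Theorem 4, or Lemma 11 if $\alpha=0$, puts $\boldsymbol v$ outside $E_\alpha$ with positive probability. This is a contradiction. The same argument with $\alpha=k$ applies to $F_k$. ■

**Proof of Theorem 5** It suffices to consider $|I|=n-5$. Set $D=m-n+5$ and $M=(2/\tau)^D$, so that $\alpha_*=5/2$. Take $c$ from Theorem 4 with $\alpha=2$ and failure probability $2^{-m}\delta$. Let $\mathcal B$ be the Borel set of points of $W$ at which its conclusions fail.

Fix $I$. By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), the nonempty sections of a Borel set admit a universally measurable selection. So we can choose a random $\boldsymbol v\in W_I$ that lies in $\mathcal B$ whenever $W_I$ meets $\mathcal B$.

The $D$ coordinates of $\boldsymbol v$ outside $I$ are uniform on a cube of side $\tau$, so $\boldsymbol v$ is $(D,M)$-diffuse. Thus $W_I$ meets $\mathcal B$ with probability at most $2^{-m}\delta$. By a union bound, with probability at least $1-\delta$ no $W_I$ meets $\mathcal B$.

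On this event, the Hessian is bounded by $c$ on the convex set $W_I$ for all $\sigma\in(0,1]$. Taylor's theorem gives (1) when $\sigma'=\sigma>0$. Values and gradients converge at every point of $W_I$, so the inequality passes to $\sigma'=\sigma=0$. Finally, the first claim of Theorem 4, applied at $\boldsymbol v'$, changes $\sigma$ to $\sigma'$. ■

**Proof of Corollary 6** Let $\boldsymbol d=\boldsymbol v^{t+1}-\boldsymbol v^t$. The projection inequality gives $\langle\nabla_{\boldsymbol v}J,\boldsymbol d\rangle\ge2c\|\boldsymbol d\|^2$. By (1), the update improves performance by at least $c\|\boldsymbol d\|^2$. This exceeds $\epsilon^2/(4c)$ when $2c\|\boldsymbol d\|>\epsilon$, while the total improvement is at most $2R/(1-\gamma)$. The last claim is (1) with $\boldsymbol v'=\boldsymbol v=\boldsymbol v^t$ and $\sigma'=0$. ■

## Appendix B. Proofs of the Lower Bounds

In this section, we construct the MDPs of Section 5.

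**Proof of Theorem 7** Let the states $s=\boldsymbol y$ be independent and uniform on $[0,1]^n$, whatever the actions. Then $\kappa=1$, and $J$ is a positive constant times the expected one-step reward. We may therefore take $H=1$. The reward will use only the first action coordinate $a_1$, whose mean we write as $b+\boldsymbol g\cdot\boldsymbol y$. By Theorem 2, only lower bounds on the dimensions are needed.

*A thin set of slopes.* For $0<\alpha\le n/2$, let $d_j=\max\{0,\lfloor2\alpha j-\sqrt j\rfloor\}$. Then $0\le d_j-d_{j-1}\le n$. Draw $\boldsymbol g\in[0,1]^n$ as follows. At binary position $j$, the first $d_j-d_{j-1}$ coordinates receive independent fair digits, and the others receive zero. Call the support $Z$.

The set $Z$ is covered by $2^{d_j}$ cubes of side $2^{-j}$, and each ball of radius $2^{-j}$ has probability $O(2^{-d_j})$. Draw the other $m-n$ weights uniformly from $[0,1]$, and call the joint law $\mu$. It is $(D,M_D)$-diffuse for every $0<D<m-n+2\alpha$. Every set of positive $\mu$-measure therefore has dimension at least $m-n+2\alpha$.

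*Claims 2 and 3.* For the third claim, set $\alpha=k$. Let $U_j\subset\mathbb Z^n$ contain one nearest integer point to $2^j\boldsymbol g$ for each $\boldsymbol g\in Z$, and no other points. It has $O(2^{d_j})$ elements, all with entries in $[0,2^j]$. With independent fair signs $\epsilon_{j,\boldsymbol u}$, define the complex-valued reward

$$\mathcal R(\boldsymbol y,a)=\sum_{j\ge1}j^{-3}2^{-d_j/2}\,e(2^ja_1)\sum_{\boldsymbol u\in U_j}\epsilon_{j,\boldsymbol u}\,e(-\boldsymbol u\cdot\boldsymbol y).$$

The Salem–Zygmund inequality (Kahane, 1985, Chapter 6) bounds the expected supremum of a randomly signed sum of $S$ characters of degree at most $2^j$ by $O(\sqrt{jS})$, in fixed dimension. The $j$-th term thus has expected supremum $O(j^{-5/2})$. Almost surely the series converges uniformly, to a bounded continuous function.

Fix $\boldsymbol v$ with $\boldsymbol g\in Z$, and let $\boldsymbol u\in U_j$ be nearest to $2^j\boldsymbol g$. The coefficient of $\epsilon_{j,\boldsymbol u}$ in $J(\boldsymbol v,\sigma)$ is

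$$j^{-3}2^{-d_j/2}\exp(-2\pi^24^j\sigma^2)\,e(2^jb)\int_{[0,1]^n}e\big((2^j\boldsymbol g-\boldsymbol u)\cdot\boldsymbol y\big)\,d\boldsymbol y.$$

The integral has modulus at least $(2/\pi)^n$. According to the claim, let

$$X_j=2^{\alpha j}\big(J(\boldsymbol v,0)-J(\boldsymbol v,2^{-j})\big)\qquad\text{or}\qquad X_j=\partial_b^kJ(\boldsymbol v,2^{-j}).$$

For large $j$, the coefficient of $\epsilon_{j,\boldsymbol u}$ in $X_j$ has modulus at least $x_j:=c_0j^{-3}2^{\sqrt j/2}$, for a constant $c_0>0$. Given all the other signs, one of the two values of this sign makes $|X_j|\ge x_j$. By the reverse Fatou lemma, this happens for infinitely many $j$ with probability at least $1/2$. Since $x_j\to\infty$, the sequence $X_j$ is then unbounded.

By Fubini, some choice of signs gives a bounded continuous reward for which $X_j$ is unbounded on a set of positive $\mu$-measure. The same holds for its real part or for its imaginary part. Rescale that part to lie in $[-R,R]$.

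*Claim 1.* Let $Z_1\subset[0,1]$ be the set constructed above for one coordinate and $\alpha=1/2$. It has dimension one and Lebesgue measure zero. Take $\mathcal R=-R\,\mathbf 1\{a_1\in Z_1\}$. Then $J(\boldsymbol v,\sigma)=0$ for all $\sigma>0$, while $J(\boldsymbol v,0)=-R$ if $\boldsymbol g=0$ and $b\in Z_1$. The other rows of $\boldsymbol v$ are free, so this set has dimension $1+(l-1)(n+1)=m-n$. ■

**Proof of Proposition 8** Draw fresh uniform features at each step, and let the state also record all earlier features and actions. At time $n+1$, give reward $-R$ if the $n+2$ pairs $(\boldsymbol y_t,a_t)$ seen so far lie on the graph of one affine map. All other rewards are zero.

Every deterministic affine controller incurs the penalty. For $\sigma>0$ the penalty has probability zero: given the features, it requires a nondegenerate Gaussian vector to lie in a proper subspace. Hence $J(\boldsymbol v,0)=-\gamma^{n+1}R$ and $J(\boldsymbol v,\sigma)=0$ for all $\boldsymbol v$ and all $\sigma>0$. ■
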